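\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\PSD}{\mathbb{S}^n_{+}}
\newcommand{\Rnn}{\mathbb{R}^{n\times n}}

\begin{document}
\title{A Short Proof of the Rank-One Theorem for\\ Random Walk Node Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Random walk node embeddings are fitted by minimizing a logistic loss whose weights are co-occurrence counts. Lin, Sussman, and Ishwar solved the long-walk limit of this problem on the expected graph of a balanced two-community Stochastic Block Model (SBM). They showed, through a chain of reductions, that the optimal Gram matrix has rank $1$. We replace the reductions by one evaluation of the gradient. At a multiple of the community sign matrix the gradient has three explicit eigenvalues, and their signs give optimality and uniqueness. The same calculation solves the problem under every nuclear norm bound, which proves a conjecture of those authors. The remaining parts of their theorem and the underlying ergodic limits are also proved from scratch. One side assertion, that the unconstrained solution has full rank, fails at exceptional parameters, and we determine these exactly.
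\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{C}{ommunities} in a network are often sought by placing the nodes in Euclidean space and clustering the resulting points. To justify this practice one has to know where the points end up.

{\bf Random walk embeddings} \cite{deepwalk,node2vec,vec} choose the points so that nodes which a walk tends to visit in close succession have large inner products. The points minimize a nonlinear loss, and the minimizer is seldom available in closed form.

{\bf The rank-one theorem} of Lin, Sussman, and Ishwar \cite[Theorem~3]{lsi}, the main result of their paper, gives such a closed form. On the expected graph of an SBM with two equal communities, and in the limit of long walks, each community collapses to a point and the two points are antipodal. Their proof discovers this structure in stages. It reduces the matrix variable to three scalars, then to two, and then to one, with a separate argument at each stage.

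{\bf Contributions:} We prove the theorem with none of these reductions. The optimization step uses only the fact that a strictly convex function lies above its tangent planes. At no extra cost it covers an active nuclear norm constraint, and so settles \cite[Conjecture~1]{lsi}. We assume no result of \cite{lsi}. Beyond elementary facts, we use only the ergodic theorem and Hoeffding's inequality, and these serve solely to identify the coefficients of the loss. We also correct the statement about the unconstrained solution, which can be singular or have infinite entries.

{\bf Paper organization:} Section~\ref{sec:background} discusses earlier work and describes the algorithm and the graph. Section~\ref{sec:results} states the results, explains the ideas, and compares the two proofs. Section~\ref{sec:conclusion} concludes. The appendix contains the proofs.

\noindent{\bf Notation:} The nodes are $1,\dots,n$. A weighted graph has a symmetric nonnegative adjacency matrix $A$, degrees $d_i:=\sum_jA_{ij}$, assumed positive, and transition matrix $W_{ij}:=A_{ij}/d_i$. We write $\one$ for the all-ones vector, $\langle X,Y\rangle:=\sum_{i,j}X_{ij}Y_{ij}$, and $\sigma(x):=\ln(1+e^{-x})$. The nuclear norm $\|X\|_*$ is the sum of the singular values of $X$. It equals $\tr X$ on the cone $\PSD$ of symmetric positive semidefinite matrices.

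\section{Background and related work}\label{sec:background}

We first place the argument among earlier analyses, and then fix the sampling scheme and the graph.

\subsection{Analyses of random walk node embeddings}

Levy and Goldberg \cite{levy} treated the inner products in the skip-gram loss as free variables and found the optimum to be a shifted pointwise mutual information (PMI) matrix. Qiu et al.\ \cite{qiu} computed its long-walk limit on graphs. Our entrywise minimization in the unconstrained case is that of \cite{levy}.

Apart from \cite{lsi}, the closest work on the constrained problem is that of Davison and Austern \cite{da}. They pass to a convex problem over positive semidefinite kernels as $n\to\infty$ and solve it for a two-block SBM under uniform vertex sampling. An antipodal solution appears in one parameter regime. This approach has been extended to trace penalties \cite{davison}, to node2vec with several communities \cite{dmw}, and to general block parameters \cite{infoloss}. Harker and Bhaskara \cite{hb} show that optimal DeepWalk embeddings of two-block SBMs are well clustered. These results concern large-graph limits or other losses, and they do not give the exact finite-$n$ statement considered here. We know of no proof of that statement besides the one in \cite{lsi}, and of no earlier proof of the conjecture.

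Our method, guessing an optimum and certifying it by first-order conditions, is standard \cite[Sec.~4.2.3]{boyd}. Positive semidefinite certificates that annihilate the community vector are familiar from exact recovery in the SBM \cite{abh,bandeira}, as is conjugation by the diagonal matrix of community signs. The splitting of $\sigma$ into an even and a linear part, which underlies \eqref{eq:grad} below, is used for example in \cite{jj}. The diagonalization of the expected graph and the use of conditional concentration for negative samples come from \cite{lsi}. What we add is the observation that the gradient of the loss is diagonal in the same basis and is itself a certificate.

\subsection{The VEC algorithm}

VEC \cite{vec} has positive integer parameters $r,\ell,w,k$. It starts $r$ walks with transition matrix $W$ at every node and keeps the first $\ell$ positions $Y_1,\dots,Y_\ell$ of each. Every ordered pair $(Y_s,Y_{s+v})$ with $1\le v\le w$ and $1\le s\le\ell-v$ is a \emph{positive pair}.\footnote{This is the counting convention of the formulas in \cite[Theorem~1 and Appendix~A.1]{lsi}.} Let $\hat\pi_j$ be the fraction of all $rn\ell$ positions occupied by node $j$. Each positive pair with first node $i$ generates $k$ \emph{negative pairs} with first node $i$. Given the walks, their second nodes are drawn independently from $\hat\pi$. Let $n^+_{ij}$ and $n^-_{ij}$ count the positive and the negative pairs equal to $(i,j)$. The embedding vectors $\mathbf u_i\in\mathbb R^d$ minimize
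\[
\sum_{i,j}\big[n^+_{ij}\,\sigma(\mathbf u_i^\top\mathbf u_j)+n^-_{ij}\,\sigma(-\mathbf u_i^\top\mathbf u_j)\big].
\]

\subsection{Stochastic Block Model}

Split $n=2m$ nodes into two communities of size $m$, and let $\z\in\{\pm1\}^n$ record the split, so that $\z^\top\one=0$. Let $\mathcal E_0$ be the set of ordered pairs of distinct nodes in the same community, and $\mathcal E_1$ the set of ordered pairs in different communities. The SBM joins these two kinds of pairs with probabilities $a$ and $b$, respectively. Its \emph{expected graph} has $A_{ij}=a$ on $\mathcal E_0$, $A_{ij}=b$ on $\mathcal E_1$, and $A_{ii}=0$.

\section{Analytical framework and results}\label{sec:results}

We identify the limiting coefficients, write the loss in terms of the Gram matrix, and then solve the resulting problems on the expected graph.

\subsection{Ergodic limits}

\begin{definition}[Ergodic limits]
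The matrices $\bar N^\pm$ have as entries the almost sure limits $\bar n^\pm_{ij}:=\lim_{\ell\to\infty}n^\pm_{ij}/(rn\ell)$.
\end{definition}

\begin{theorem}[Values of the ergodic limits; Theorem~1 of \cite{lsi}]\label{thm:ergodic}
In a weighted graph, put $\pi_i:=\frac{|C|}{n}\,d_i/\sum_{h\in C}d_h$, where $C$ is the connected component of $i$. The ergodic limits exist, and
\[
\bar n^+_{ij}=\pi_i\sum_{v=1}^w(W^v)_{ij},\qquad \bar n^-_{ij}=kw\,\pi_i\pi_j .
\]
\end{theorem}

The proof is in Appendix~\ref{app:ergodic}. A positive count is a time average, and a negative count is binomial once the walks are known.

\subsection{Reparameterized relaxations and their gradient}

\begin{definition}[Gram matrix problems]
For $\mathcal H\subseteq\Rnn$, let
\[
X^*(\mathcal H):=\argmin_{X\in\mathcal H}f(X),\qquad
f(X):=\sum_{i,j}\big[\bar n^+_{ij}\,\sigma(X_{ij})+\bar n^-_{ij}\,\sigma(-X_{ij})\big].
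\]
\end{definition}

In \cite{lsi} this problem is called GramErgoPMI when $\mathcal H=\Rnn$. On $\PSD$ it is called GramErgoVEC under a rank bound and NucGramErgoVEC under a nuclear norm bound.

Since $2\sigma'(x)=\tanh(x/2)-1$, we have
\begin{equation}\label{eq:grad}
2\,\frac{\partial f}{\partial X_{ij}}=(\bar n^+_{ij}+\bar n^-_{ij})\tanh\frac{X_{ij}}2-(\bar n^+_{ij}-\bar n^-_{ij}).
\end{equation}
The right side depends only on $X_{ij}$ and is strictly increasing, because $\bar n^-_{ij}>0$. Hence $f$ is strictly convex. If $\bar n^+_{ij}=0$, the right side is always positive. As in \cite{lsi}, the corresponding entry of the unconstrained solution is then understood to be $\ln0=-\infty$.

\subsection{Embeddings of expected SBM graphs}

Asymptotic statements refer to $n\to\infty$ with $a,b,k,w$ fixed.

\begin{theorem}[Solutions for the expected graph; Theorem~3 and Conjecture~1 of \cite{lsi}]\label{thm:main}
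Consider the expected graph with $n=2m$, $m\ge2$, $b\ge0$, and $a>\frac m{m-1}b$, and let $k,w\ge1$.
\begin{enumerate}
\item Coefficients: $\bar n^-_{ij}=\beta:=kw/n^2$ for all $i,j$. The matrix $\bar N^+$ takes constant values $\alpha_1,\alpha_2,\alpha_3$ on $\mathcal E_0$, on $\mathcal E_1$, and on the diagonal, respectively. Moreover $\alpha_i=C_i/n^2+o(1/n^2)$, where $C_i$ depends only on $a,b,w$.

\item Unconstrained solution: on these three sets $X^*(\Rnn)$ takes the values $\ln(\alpha_1/\beta)$, $\ln(\alpha_2/\beta)$, $\ln(\alpha_3/\beta)$. It is finite exactly when $b>0$ and $w\ge2$. In that case it has full rank unless
\begin{equation}\label{eq:exception}
\alpha_1^{m-1}\alpha_3=\alpha_2^m,
\end{equation}
when its rank is $n-1$. The exception \eqref{eq:exception} does not occur for large $n$.

\item Positive semidefinite solutions: let $\bar\alpha_{13}:=\frac{m-1}m\alpha_1+\frac1m\alpha_3$ and $\nu_1:=\ln\frac{\bar\alpha_{13}+\beta}{\alpha_2+\beta}$. Then $\nu_1>0$, and for every $\nu_0\in[0,\infty]$ the unique minimizer of $f$ on $\{X\in\PSD:\|X\|_*\le\nu_0n\}$ is
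\[
\min(\nu_0,\nu_1)\,\z\z^\top .
\]
In particular $X^*(\PSD)=\nu_1\z\z^\top$, which has rank $1$.

\item Nuclear norms: $\|X^*(\PSD)\|_*=\Theta(n)$. Whenever $X^*(\Rnn)$ is finite, $\|X^*(\Rnn)\|_*=\Theta(n)$ as well.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The substance lies in part 3), whose case $\nu_0<\nu_1$ is the conjecture. At $X=t\z\z^\top$, the factor $\tanh(X_{ij}/2)$ in \eqref{eq:grad} is a constant times $z_iz_j$. Multiplying the entries of a matrix by $z_iz_j$ conjugates it by $\operatorname{diag}(\z)$, which merely exchanges the eigenvectors $\one$ and $\z$. The eigenvalues of the gradient can therefore be read off from those of $\bar N^\pm$.

By comparison, the proof of the case $\nu_0=\infty$ in \cite[Appendix~A.4]{lsi} has four stages:
\begin{itemize}
\item[(1)] It averages over blocks, using Jensen's inequality for the cost and a trace inequality for feasibility.
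\item[(2)] It merges the diagonal and within-community values by a telescoping comparison of integrals.
\item[(3)] It solves an unconstrained two-variable problem, shows that the solution is infeasible, and locates the active constraint geometrically.
\item[(4)] It solves the remaining scalar problem.
\end{itemize}
Here the identity \eqref{eq:certificate} and the inequality \eqref{eq:tangent} replace all four stages.

Since the minimizer on $\PSD$ satisfies every positive rank bound, the embedding problem itself is solved too.

\begin{corollary}[Embedding vectors; cf.\ Corollary~1 of \cite{lsi}]
Under the assumptions of Theorem~\ref{thm:main}, the GramErgoVEC solution is $\nu_1\z\z^\top$ in every dimension $d\ge1$. The optimal embeddings are exactly $\mathbf u_i=z_i\sqrt{\nu_1}\,\mathbf e$, where $\mathbf e\in\mathbb R^d$ is a unit vector.
\end{corollary}

Parts 2) and 4) carry two qualifications that are absent from \cite[Theorem~3]{lsi}. Both concern only the unconstrained solution, and both are necessary. If $b=0$ or $w=1$, that solution has infinite entries, so its rank and nuclear norm are undefined. Even when it is finite, the unqualified full-rank assertion is false.

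\begin{proposition}[Singular unconstrained solutions]\label{prop:singular}
For every $m\ge2$ and $w\ge2$, the set of ratios $b/a\in(0,\frac{m-1}m)$ that satisfy \eqref{eq:exception} is finite and nonempty.
\end{proposition}

The proof is in Appendix~\ref{app:singular}. Theorem~\ref{thm:main} does not depend on it.

\section{Concluding remarks}\label{sec:conclusion}

The rank-one theorem comes down to the signs of three eigenvalues of the gradient. Negative sampling makes the eigenvalue on $\one$ nonnegative, so moving the centroid of the embedding cannot help. The absence of self-loops makes the eigenvalue on within-community contrasts nonnegative, so spreading out a community cannot help either. The eigenvalue on $\z$ is negative until the scale reaches $\nu_1$, so the communities move apart until they reach that scale or exhaust the nuclear norm bound.

The argument relies on the exact symmetry of the expected graph. It does not address how closely the embeddings of a random SBM graph concentrate around this solution.

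\appendices
\section{}

\subsection{Proof of Theorem~\ref{thm:ergodic}}\label{app:ergodic}

We use two classical facts.
\begin{itemize}
\item[(a)] Let $(Y_s)$ be a finite irreducible Markov chain with stationary law $p$. For every real function $g$ and every initial state, $\frac1\ell\sum_{s\le\ell}g(Y_s,\dots,Y_{s+v})\to\mathbb E_p\,g(Y_1,\dots,Y_{1+v})$ almost surely. This is Birkhoff's theorem for the stationary chain \cite[Secs.~6.1--6.2]{durrett}. It holds from every state because $p>0$, and it does not require aperiodicity.
\item[(b)] If $B$ is binomial with at most $L$ trials, then $\mathbb P(|B-\mathbb EB|\ge x)\le2e^{-2x^2/L}$ for $x>0$ \cite{hoeffding}.
\end{itemize}

A fraction $|C|/n$ of the walks start in the component $C$. There the chain is irreducible, and its stationary law is proportional to the degrees because $d_iW_{ij}=d_jW_{ji}$. Apply (a) to the indicator of $\{Y_s=i,\,Y_{s+v}=j\}$ and average over the walks. The limit is $\pi_i(W^v)_{ij}$, and omitting the last $v$ terms of each sum does not change it. Summing over $1\le v\le w$ gives $\bar n^+_{ij}$. Taking $v=0$ and $i=j$ gives $\hat\pi_j\to\pi_j$.

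Given the walks, $n^-_{ij}$ is binomial with $M_i:=k\sum_hn^+_{ih}\le kwrn\ell$ trials and success probability $\hat\pi_j$. By (b), for every $\varepsilon>0$,
\[
\mathbb P\big(|n^-_{ij}-M_i\hat\pi_j|\ge\varepsilon\ell\big)\le2e^{-2\varepsilon^2\ell/(kwrn)}.
\]
This is summable in $\ell$, so $n^-_{ij}=M_i\hat\pi_j+o(\ell)$ almost surely by the Borel--Cantelli lemma. Finally $M_i/(rn\ell)\to k\sum_h\bar n^+_{ih}=kw\pi_i$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write
\begin{equation}\label{eq:bracket}
[x_1,x_2,x_3]:=x_1\frac{\one\one^\top}n+x_2\frac{\z\z^\top}n+x_3\Big(I-\frac{\one\one^\top+\z\z^\top}n\Big)
\end{equation}
for the matrix with eigenvalue $x_1$ on $\one$, $x_2$ on $\z$, and $x_3$ on their orthogonal complement. The matrix with entries $c_1,c_2,c_3$ on $\mathcal E_0$, $\mathcal E_1$, and the diagonal is
\begin{equation}\label{eq:entries}
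\tfrac{c_1+c_2}2\one\one^\top+\tfrac{c_1-c_2}2\z\z^\top+(c_3-c_1)I
=\big[(m-1)c_1+c_3+mc_2,\ (m-1)c_1+c_3-mc_2,\ c_3-c_1\big].
\end{equation}

\noindent{\bf Part 1)} By \eqref{eq:entries}, $W=[1,\lambda,-\mu]$, where
\[
\lambda:=\frac{(m-1)a-mb}{(m-1)a+mb}\in(0,1],\qquad \mu:=\frac a{(m-1)a+mb}\in(0,1].
\]
All degrees are equal, so $\pi_i=1/n$. Theorem~\ref{thm:ergodic} gives
\begin{equation}\label{eq:N}
n\bar N^+=[w,\eta,-\delta],\qquad n\bar N^-=[kw,0,0],
\end{equation}
where
\[
\eta:=\sum_{v=1}^w\lambda^v>0,\qquad
\delta:=-\sum_{v=1}^w(-\mu)^v=\mu\,\frac{1-(-\mu)^w}{1+\mu}\ge0 .
\]
Reading off the entries from \eqref{eq:bracket}, we get $\bar n^-_{ij}=\beta$ and
\begin{equation}\label{eq:alpha}
n^2\alpha_1=w+\eta+2\delta,\qquad n^2\alpha_2=w-\eta,\qquad n^2\alpha_3=w+\eta-(n-2)\delta .
\end{equation}
As $n\to\infty$, we have $\lambda\to\rho:=\frac{a-b}{a+b}>0$ and $n\delta\sim n\mu\to1+\rho$. Hence $n^2\alpha_i\to C_i$, where
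\[
C_1=\sum_{v=1}^w(1+\rho^v),\qquad C_2=\sum_{v=1}^w(1-\rho^v),\qquad C_3=\sum_{v=2}^w(1+\rho^v).
\]

\noindent{\bf Part 2)} By \eqref{eq:grad}, the $(i,j)$ term of $f$ is minimized only at $X_{ij}=\ln(\bar n^+_{ij}/\beta)$. By \eqref{eq:alpha}, $\alpha_1>0$, and $\alpha_2>0$ exactly when $b>0$. Since $W_{ii}=0<(W^2)_{ii}$, we have $\alpha_3>0$ exactly when $w\ge2$.

Suppose that $b>0$ and $w\ge2$. Then $\mu<1$, so $\delta>0$ and $\alpha_1>\alpha_3$. By \eqref{eq:entries}, $X^*(\Rnn)=[\theta_1,\theta_2,\theta_3]$ with
\[
\theta_1=\sum_j\ln\frac{\bar n^+_{1j}}\beta<\sum_j\Big(\frac{\bar n^+_{1j}}\beta-1\Big)=\frac nk-n\le0,\qquad
\theta_2=\ln\frac{\alpha_1^{m-1}\alpha_3}{\alpha_2^m},\qquad
\theta_3=\ln\frac{\alpha_3}{\alpha_1}<0 .
\]
The first inequality is strict because $\alpha_1$ and $\alpha_3$ cannot both equal $\beta$. Thus only $\theta_2$ can vanish, and it does so exactly under \eqref{eq:exception}. Since all $C_i$ are positive, $\theta_2/m\to\ln(C_1/C_2)>0$, so $\theta_2\ne0$ for large $n$.

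\medskip
\noindent{\bf Part 3)} By \eqref{eq:alpha}, $n^2\bar\alpha_{13}=w+\eta$. Hence
\[
e^{\nu_1}=\frac{(k+1)w+\eta}{(k+1)w-\eta}>1,\qquad\text{that is,}\qquad\tanh\frac{\nu_1}2=\frac\eta{(k+1)w}.
\]
Let $t:=\min(\nu_0,\nu_1)$, so that $t\z\z^\top$ is feasible. Put $\tau:=\tanh(t/2)\in[0,1)$ and $G:=\nabla f(t\z\z^\top)$. The matrix $S:=\operatorname{diag}(\z)$ exchanges $\one$ and $\z$, and $S^2=I$, so $S[x_1,x_2,x_3]S=[x_2,x_1,x_3]$. Since $\tanh(tz_iz_j/2)=\tau z_iz_j$, equations \eqref{eq:grad} and \eqref{eq:N} give
\begin{align}
2nG&=\tau\,S\,[(k+1)w,\ \eta,\ -\delta]\,S-[(1-k)w,\ \eta,\ -\delta]\notag\\
&=\big[\tau\eta+(k-1)w,\ \ \tau(k+1)w-\eta,\ \ (1-\tau)\delta\big].\label{eq:certificate}
\end{align}
The first and third eigenvalues are nonnegative. The eigenvalue $\gamma$ of $G$ on $\z$ is zero if $t=\nu_1$ and negative if $t<\nu_1$. So $\gamma$ is the smallest eigenvalue of $G$, and $\langle G,X\rangle\ge\gamma\tr X$ for all $X\in\PSD$. By strict convexity, every feasible $X\ne t\z\z^\top$ satisfies
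\begin{equation}\label{eq:tangent}
f(X)-f(t\z\z^\top)>\langle G,\,X-t\z\z^\top\rangle\ge\gamma\,(\tr X-tn)\ge0 .
\end{equation}
In the last step, either $\gamma=0$, or else $\gamma<0$ and $\tr X\le\nu_0n=tn$.

\medskip
\noindent{\bf Part 4)} We have $\|\nu_1\z\z^\top\|_*=\nu_1n$ and $\nu_1\to\ln\frac{C_1+kw}{C_2+kw}>0$. If $b>0$ and $w\ge2$, the entries of $X^*(\Rnn)$ converge to the finite values $\ln(C_i/(kw))$. By \eqref{eq:entries}, its nuclear norm $|\theta_1|+|\theta_2|+(n-2)|\theta_3|$ is therefore $O(n)$. It is also at least $\theta_2\sim m\ln(C_1/C_2)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:singular}}\label{app:singular}

By \eqref{eq:alpha}, $\Delta:=\alpha_1^{m-1}\alpha_3-\alpha_2^m$ is a rational function of $b/a$ with no pole in $[0,\frac{m-1}m]$. At the left endpoint, $\alpha_2=0$ and $\alpha_1,\alpha_3>0$, so $\Delta>0$. At the right endpoint, $\eta=0$ and $\delta>0$, so $\alpha_2=\bar\alpha_{13}$ and $\alpha_1>\alpha_3\ge0$. There the strict inequality between the geometric and arithmetic means gives $\Delta<0$. Hence $\Delta$ has a zero in the open interval. Being a nonzero rational function, it has only finitely many. \hfill$\square$

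\end{document}
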